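# Optimal Fluid Control of a Congested Queue with Returns: A Short Proof by Cost Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fluid model of a multiserver queue in which served customers may come back, and in which their probability of doing so can be lowered at a cost. We assume that the holding cost is positive and that the system is stable without intervention. For states with a non-empty queue, Chan, Huang, and Sarhangian showed that the bias-optimal policy is described by a family of lines indexed by the time needed to clear the queue, with exactly one line through each state. We give a short, self-contained proof of this theorem. One integration by parts writes the cost of any policy as a constant plus three non-negative penalties, and an explicit policy pays none of them. The same identity shows that the line is unique. The proof uses neither Pontryagin's principle nor the Hamilton–Jacobi–Bellman equation, and it never compares two lines. It also shows that an optimal policy exists, and it allows any continuous non-negative intervention cost.

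## 1. Introduction

We revisit a control problem for service systems with returning customers, introduced by Chan, Huang, and Sarhangian (2025), hereafter CHS. When a customer finishes service, the manager can pay to make a return less likely. A hospital, for example, can arrange follow-up care for a discharged patient. Such an intervention saves the direct cost of some returns, and it is worth more when those returns would join a queue.

The main theorem of CHS (their Theorem 1) determines how much to intervene in the fluid model when the queue is non-empty. Each such state lies on exactly one member of an explicit family of lines. The index $\tau$ of that line is the optimal time to clear the queue, and it determines the optimal return probability.

Their proof has two stages. The first solves a Hamilton–Jacobi–Bellman equation in an absorbing region, applies Pontryagin's minimum principle outside it, and obtains the line from the vanishing of the Hamiltonian. This is only a necessary condition, so the second stage shows that different lines do not meet. It uses Danskin's theorem, a lower bound on the minimized Hamiltonian, and a sign computation for the derivative of the intercepts.

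We prove a sufficient condition instead, which makes both stages unnecessary. Throughout, the holding cost is positive, the system is stable without intervention, and the initial queue is non-empty. The paper makes three contributions.

**An exact cost decomposition:** Fix a target time $\tau$. Up to a constant, the finite-horizon cost of any policy is the sum of three non-negative penalties. They charge for idle servers before $\tau$, for queueing after $\tau$, and for return probabilities that fail to solve a one-dimensional minimization.

**Optimality and uniqueness from one argument:** The equation of the line says that a policy avoiding the third penalty clears the queue exactly at $\tau$. Such a policy then avoids the other two. It follows that every solution $\tau$ of the equation is the clearing time of every optimal policy, so there is only one solution.

**Weaker hypotheses:** The proof constructs an optimal policy and does not use convexity or monotonicity of the intervention cost. It covers both the finite-horizon and the infinite-horizon formulations of CHS.

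Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the E-Companion that follows the references.

### 1.1. Related Literature

On the modeling side, the system is the Erlang-R queue of Yom-Tov and Mandelbaum (2014). Chan, Yom-Tov, and Escobar (2014) study its fluid model with state-dependent rates. The control problem, the theorem, and the functions $\gamma_1,\gamma_2$ below are due to CHS, who derive these functions as costates. CHS also show that the region $\mathcal A$ below is absorbing and that the optimal control is monotone in time. We reprove everything that we use. We know of no earlier proof of the theorem other than theirs.

On the methodological side, Pontryagin's principle is a common tool for transient fluid control; see, e.g., Hu, Chan, and Dong (2022). Feng, Hu, and Kuang (2025) apply it to a two-class scheduling problem with returns, after writing the queue length in an integral form like our (8). Our verification device is classical: one adds to the running cost the derivative of a function that is linear in the state (Mangasarian 1966, Leitmann and Stalford 1971, Krotov 1996). Lemma 1 is an instance of the integral envelope formula (Milgrom and Segal 2002), and we prove it by the two-sided comparison familiar from Myerson (1981). What we add is the decomposition (9) for this model, and the observation that it settles optimality and uniqueness together.

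## 2. Model Description

There are $N>0$ servers, each working at rate $\mu>0$, and new customers arrive at rate $\lambda>0$. Let $x(t)$ be the amount of *Needy* fluid, which is waiting or in service. Let $y(t)$ be the amount of *Content* fluid, which returns at rate $\nu>0$. A *policy* is a measurable function $p:[0,\infty)\to[p_l,p_u]$, where $0<p_l<p_u<1$, and $p(t)$ is the return probability of fluid served at time $t$. The state starts at $(x^0,y^0)\in\mathbb R_+^2$ and obeys

$$
\dot x=\lambda+\nu y-\mu(x\wedge N),\qquad \dot y=-\nu y+\mu p\,(x\wedge N). \tag{1}
$$

The right-hand side is Lipschitz in the state, so each policy has a unique absolutely continuous trajectory. It stays in $\mathbb R_+^2$, and $x(t)>0$ for $t>0$ because $\dot x\ge\lambda-\mu x$.

Waiting costs $h>0$ per unit time, a return costs $r\ge0$, and a service completion with return probability $p$ costs $C(p)$. Two assumptions are in force throughout.

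**Assumption 1.** The function $C$ is continuous and non-negative on $[p_l,p_u]$.

**Assumption 2.** $\varepsilon:=\mu N(1-p_u)-\lambda>0$.

Assumption 2 is the stability condition of CHS. Assumption 1 is weaker than their hypothesis, under which $C$ is also convex and decreasing. Following their notation, we write

$$
\mathcal C=(N,\infty)\times[0,\infty),\qquad \mathcal A=[0,N]\times\big[0,(\mu N-\lambda)/\nu\big].
$$

The equilibrium cost rate of a constant policy $p$ is

$$
J(p)=\lambda\,\frac{rp+C(p)}{1-p}. \tag{2}
$$

Let $J_\infty=\min_p J(p)$ and let $p_\infty$ be the largest minimizer. The corresponding equilibrium is $x_\infty=\lambda/(\mu(1-p_\infty))$, $y_\infty=\mu p_\infty x_\infty/\nu$.

## 3. Transient Control

Section 3.1 defines the control problem and states the tools needed for the proof. Section 3.2 states the theorem, and Section 3.3 gives an example.

### 3.1. Formulation and Preliminaries

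The cost of a policy over $[0,T]$, measured against the equilibrium rate, is

$$
B_T(p)=\int_0^T\Big(h(x-N)^++r\nu y+C(p)\mu(x\wedge N)-J_\infty\Big)\,dt. \tag{3}
$$

The *infinite-horizon*, or bias-optimal, problem is to minimize $\limsup_{T\to\infty}B_T(p)$. Our proofs apply equally with $\liminf$. The *finite-horizon* problem, on which CHS carry out their proof, is to minimize

$$
G_T(p)=B_T(p)+\Psi(x(T),y(T)),\qquad \Psi(x,y)=\gamma_1(0)x+\gamma_2(0)y, \tag{4}
$$

where, for $s\ge0$,

$$
\gamma_1(s)=hs+\frac{rp_\infty+C(p_\infty)}{1-p_\infty},\qquad
\gamma_2(s)=\frac h\nu\big(e^{-\nu s}+\nu s-1\big)+\frac{r+C(p_\infty)}{1-p_\infty}. \tag{5}
$$

One may think of $\gamma_1(s)$ and $\gamma_2(s)$ as the prices of a Needy and a Content customer when the queue will last $s$ more time units. Direct computation gives

$$
\lambda\gamma_1(s)-J_\infty=\lambda hs,\qquad
\gamma_2'(s)=h(1-e^{-\nu s})=\nu\big(r+\gamma_1(s)-\gamma_2(s)\big). \tag{6}
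$$

In particular $\gamma_1(0)=J_\infty/\lambda$ and $\gamma_2(0)=r+J_\infty/\lambda$, so the prices do not depend on which minimizer of $J$ is used. Define

$$
\phi(s)=\min_{p\in[p_l,p_u]}\{C(p)+\gamma_2(s)p\},\qquad \Delta(s,p)=C(p)+\gamma_2(s)p-\phi(s)\ge0,
$$

and let $\Pi(s)=\{p:\Delta(s,p)=0\}$ be the non-empty set of minimizers.

**Lemma 1.** *The set $\Pi(0)$ consists of the minimizers of $J$. If $P(u)\in\Pi(u)$ for all $u\in[0,s]$, then $P$ is non-increasing and*

$$
\phi(s)=\gamma_1(0)+h\int_0^s(1-e^{-\nu u})P(u)\,du\ \le\ \gamma_1(s). \tag{7}
$$

Next, for a given policy, let $q(t)$ be the queue length computed as if all servers were always busy:

$$
q(t)=x^0-N+(1-e^{-\nu t})y^0+(\lambda-\mu N)t+\mu N\int_0^t(1-e^{-\nu u})\,p(t-u)\,du. \tag{8}
$$

The terms count the initial queue, the returns of the initial Content fluid, the arrivals net of services, and the returns of fluid served since time zero.

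**Lemma 2.** *Let $(x^0,y^0)\in\mathcal C$. Under any policy, $q$ has exactly one zero $\sigma>0$. Moreover, $x(t)>N$ for $t<\sigma$, and $(x(t),y(t))\in\mathcal A$ for $t\ge\sigma$.*

We call $\sigma$ the *clearing time* of the policy. The next lemma is the cost decomposition. It uses the weight $w(s)=h+\mu(\gamma_1(s)-\phi(s))$, which is positive by (7).

**Lemma 3.** *For every policy and all $0\le\tau\le T$,*

$$
\begin{aligned}
G_T(p)=W(\tau)&+\int_0^\tau w(\tau-t)\,(N-x)^+\,dt+\int_\tau^T h(x-N)^+\,dt\\
&+\int_0^T\mu(x\wedge N)\,\Delta\big((\tau-t)^+,p(t)\big)\,dt,
\end{aligned} \tag{9}
$$

*where the first term does not depend on the policy or on $T$:*

$$
W(\tau)=\gamma_1(\tau)x^0+\gamma_2(\tau)y^0+\int_0^\tau\big(\lambda hu-Nw(u)\big)\,du. \tag{10}
$$

These three lemmas suffice for the finite-horizon problem. The following proposition is needed only to pass to the infinite horizon.

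**Proposition 1.** *Let $(x^0,y^0)\in\mathcal C$. For every policy, $G_T(p)$ is non-decreasing in $T$. Its limit $G_\infty(p)$, which may be infinite, satisfies*

$$
\liminf_{T\to\infty}B_T(p)\ \ge\ G_\infty(p)-\Psi(x_\infty,y_\infty).
$$

*If $p(t)=p_\infty$ for all large $t$, then $B_T(p)$ converges to the right-hand side.*

### 3.2. Optimal Policy in the Congested Region

We can now state Theorem 1 of CHS, together with the meaning of $\tau$ and $p^*$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $(x,y)\in\mathcal C$. There is exactly one $\tau>0$ for which $(x,y)$ lies on the line*

$$
h(x-N)+h(1-e^{-\nu\tau})y-J_\infty+(\lambda-\mu N)\gamma_1(\tau)+\mu N\big(C(p^*)+\gamma_2(\tau)p^*\big)=0, \tag{11}
$$

*where $p^*$ is any minimizer of $C(p)+\gamma_2(\tau)p$ over $[p_l,p_u]$. For the system started at $(x,y)$, the following statements hold in the finite-horizon problem with any $T\ge\tau$, and in the infinite-horizon problem.*

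*(i) Every policy with $p(t)\in\Pi(\tau-t)$ for $t<\tau$ and $p(t)=p_\infty$ for $t\ge\tau$ is optimal. In particular, an optimal policy exists that starts with $p^*$.*

*(ii) Every optimal policy has clearing time $\tau$ and satisfies $p(t)\in\Pi(\tau-t)$ for almost every $t<\tau$. At each $t<\tau$, its state lies on the line with index $\tau-t$.*

The theorem is therefore a feedback rule: find the line through the current state, and use a minimizer $p^*$ for its index. The geometry of the lines, which CHS need in order to prove uniqueness, now comes afterwards.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) The slope of the line (11) and its intercept with $x=N$ are strictly increasing in $\tau$.*

*(ii) On $\mathcal C$, the optimal finite-horizon cost for $T\ge\tau$ equals $\max_{s\ge0}W(s)$, which is a convex function of the initial state.*

Differentiating (10) shows that $W'(\tau)$ is the left-hand side of (11). Each $W(s)$ is a lower bound on the cost by (9), so the equation of the line is the first-order condition for the best of these bounds.

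### 3.3. Illustrative Example

Take the linear-cost example of CHS: $\lambda=9.5$, $\mu=1/4$, $\nu=1/15$, $N=50$, $r=1$, $h=1/4$, and $C(p)=5(0.2-p)$ on $[0.1,0.2]$. Here $p_\infty=0.2$. The minimizer switches from $0.2$ to $0.1$ when $\gamma_2(\tau)=5$, that is, when $\nu\tau+e^{-\nu\tau}=2$. This gives $\tau\approx27.6$, and (11) becomes $x+0.841y\approx95.4$. In $\mathcal C$, full intervention is optimal above this line, and no intervention is optimal below it.

## 4. Discussion and Future Work

The proofs never use the fact that the available return probabilities form an interval. They hold unchanged when $[p_l,p_u]$ is replaced by a compact subset, such as a finite menu of interventions.

Our results concern the fluid model started in $\mathcal C$. We do not treat the stochastic system, or the separate theorem of CHS on uniqueness of Filippov solutions. The identity (9) also holds when the initial queue is empty. However, if servers are initially idle, its first penalty cannot vanish for $\tau>0$. Finding prices that give a tight decomposition when a queue forms only later is a natural next question.

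# E-Companion: Proofs

## EC.1. Proofs of Lemmas and Propositions

**Proof of Lemma 1.** By (2) and (6),

$$
C(p)+\gamma_2(0)p-\gamma_1(0)=(1-p)\big(J(p)-J_\infty\big)/\lambda .
$$

This identifies $\Pi(0)$ and gives $\phi(0)=\gamma_1(0)$. For $u<v$, use each of $P(u)$ and $P(v)$ as a competitor in the other's minimization:

$$
P(v)\big(\gamma_2(v)-\gamma_2(u)\big)\le\phi(v)-\phi(u)\le P(u)\big(\gamma_2(v)-\gamma_2(u)\big).
$$

Since $\gamma_2$ is strictly increasing, $P$ is non-increasing. Summing over a partition of $[0,s]$ and letting its mesh tend to zero gives $\phi(s)-\phi(0)=\int_0^sP\,d\gamma_2$. This is the equality in (7). The inequality holds because the integrand in (7) is at most $1$. ∎

**Proof of Lemma 2.** Let $z$ solve $\dot z=-\nu z+\mu Np$ with $z(0)=y^0$. Then (8) is the solution of $\dot q=\lambda+\nu z-\mu N$ with $q(0)=x^0-N>0$. Hence $(x,y)=(N+q,z)$ until $q$ first vanishes. By (8), $q(t)\le x^0+y^0-\varepsilon t$, so a first zero $\sigma$ exists, and $\dot q(\sigma)\le0$. Almost everywhere,

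$$
\frac{d}{dt}\big(e^{\nu t}\dot q\big)=\nu e^{\nu t}\big(\lambda-\mu N(1-p)\big)<0 .
$$

Thus $\dot q<0$ after $\sigma$, and there is no other zero.

The inequality $\dot q(\sigma)\le0$ says that $\nu y(\sigma)\le\mu N-\lambda$. This bound on $y$ persists after $\sigma$, because $\dot y\le\mu N-\lambda-\nu y$ by Assumption 2. After $\sigma$ we therefore have $\dot x\le0$ whenever $x\ge N$, so $x\le N$ persists too. ∎

**Proof of Lemma 3.** Put $s=(\tau-t)^+$ and $U(t)=\gamma_1(s)x(t)+\gamma_2(s)y(t)$, and let $\ell(t)$ be the integrand in (3). Since $U(T)=\Psi(x(T),y(T))$,

$$
G_T(p)=U(0)+\int_0^T(\ell+\dot U)\,dt .
$$

Substitute (1) into $\dot U$. The coefficient of $y$ in $\ell+\dot U$ is $\nu(r+\gamma_1(s)-\gamma_2(s))-\gamma_2'(s)$; this includes $t>\tau$, because $\gamma_2'(0)=0$. By (6) the coefficient vanishes, and what remains is

$$
\ell+\dot U=h(x-N)^+-hx\,\mathbf 1_{\{t<\tau\}}+\lambda hs+\mu(x\wedge N)\big(\Delta(s,p)+\phi(s)-\gamma_1(s)\big).
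$$

For $t>\tau$ we have $s=0$ and $\phi(0)=\gamma_1(0)$, so this equals $h(x-N)^++\mu(x\wedge N)\Delta(0,p)$. For $t<\tau$ we use $(x-N)^+-x=-(x\wedge N)=(N-x)^+-N$, and it equals

$$
\lambda hs-Nw(s)+w(s)(N-x)^++\mu(x\wedge N)\Delta(s,p).
$$

Integrating gives (9). ∎

**Proof of Proposition 1.** Put $g=\mu(x\wedge N)\Delta(0,p)\ge0$. Lemma 3 with $\tau=0$ reads

$$
G_T(p)=\Psi(x^0,y^0)+\int_0^T\big(h(x-N)^++g\big)\,dt,
$$

which is non-decreasing in $T$. Recall that $B_T=G_T-\Psi(x(T),y(T))$. By Lemma 2, the state eventually stays in the bounded set $\mathcal A$, where $x\wedge N=x$.

If $p(t)=p_\infty$ for large $t$, then (1) is eventually an affine system whose matrix has trace $-\mu-\nu<0$ and determinant $\mu\nu(1-p_\infty)>0$. The state then converges to $(x_\infty,y_\infty)$, which proves the last claim.

For a general policy, the inequality is immediate if $G_\infty(p)=\infty$. Otherwise $g$ is integrable. Fix $\eta>0$. By Lemma 1 and the choice of $p_\infty$, the continuous function $\Delta(0,\cdot)$ is positive for $p\ge p_\infty+\eta$. Hence there is $K\geq 0$ such that $p\le p_\infty+\eta+K\Delta(0,p)$ on $[p_l,p_u]$. For large $t$,

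$$
\dot x=\lambda+\nu y-\mu x,\qquad \dot y\le-\nu y+\mu(p_\infty+\eta)x+Kg .
$$

Let $X$ and $Y$ be the upper limits of $x(t)$ and $y(t)$. Apply the integrating factors $e^{\mu t}$ and $e^{\nu t}$, and note that $\int_0^te^{-\nu(t-u)}g(u)\,du\to0$ by dominated convergence. We obtain

$$
\mu X\le\lambda+\nu Y,\qquad \nu Y\le\mu(p_\infty+\eta)X .
$$

Letting $\eta\downarrow0$ gives $X\le x_\infty$ and $Y\le y_\infty$. The coefficients of $\Psi$ are non-negative, so $\limsup_T\Psi(x(T),y(T))\le\Psi(x_\infty,y_\infty)$, as required. ∎

## EC.2. Proof of Theorem 1

Write $(x^0,y^0)$ for the given state, and let $F(s)$ be the left-hand side of (11) at this state with $\tau=s$. Call $p$ an *$s$-policy* if $p(t)\in\Pi((s-t)^+)$ for almost every $t$ in the horizon. Such policies exist for every $s$, because any selection from $\Pi$ is monotone by Lemma 1, and hence measurable.

*Step 1: The equation has a root, and each root is a clearing time.* Let $p$ be an $s$-policy on a horizon of length at least $s$. After changing $p$ on a null set, we may apply (7) with $P(u)=p(s-u)$. Substitute the result into (11). The constant terms cancel because $J_\infty=\lambda\gamma_1(0)$, and comparison with (8) gives

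$$
F(s)=h\,q(s). \tag{EC.1}
$$

The function $F$ is continuous by (7). Also $F(0)=h(x^0-N)>0$ and $F(s)\le h(x^0+y^0-\varepsilon s)$. So $F$ has a positive root; let $\tau$ be any such root. By (EC.1) and Lemma 2, every $\tau$-policy has clearing time $\tau$.

*Step 2: The optimal policies are exactly the $\tau$-policies.* Let $T\ge\tau$. The three integrals in (9) are non-negative, so $G_T\ge W(\tau)$ for all policies. Under a $\tau$-policy the third integral vanishes by definition. The first two vanish because $x>N$ before $\tau$ and $x\le N$ afterwards. Thus $\tau$-policies are optimal, with cost $W(\tau)$. Conversely, any optimal policy must make the third integral vanish. Since $x>0$, it is a $\tau$-policy.

*Step 3: The root is unique.* Let $\tau'$ also be a positive root, and take $T\ge\max(\tau,\tau')$. By Step 2, a $\tau'$-policy is optimal, and so it is also a $\tau$-policy. By Step 1, its clearing time equals both $\tau'$ and $\tau$.

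*Step 4: The state at time $t$ lies on the line with index $\tau-t$.* For $t<\tau$, the remainder of a $\tau$-policy is a $(\tau-t)$-policy. It starts from $(x(t),y(t))\in\mathcal C$ and has clearing time $\tau-t$. Lemma 2 and (EC.1), applied from that state, give the claim. This completes the proof for the finite-horizon problem.

*Step 5: The infinite horizon.* A policy as in (i) has $G_T=W(\tau)$ for all $T\ge\tau$. By Proposition 1, its cost $B_T$ converges to $W(\tau)-\Psi(x_\infty,y_\infty)$. For any policy, the same proposition gives

$$
\liminf_{T\to\infty}B_T(p)\ \ge\ G_\tau(p)-\Psi(x_\infty,y_\infty)\ \ge\ W(\tau)-\Psi(x_\infty,y_\infty).
$$

This proves (i). It also shows that an infinite-horizon optimal policy has $G_\tau(p)=W(\tau)$. Such a policy is optimal for the horizon $T=\tau$, so (ii) applies to it. ∎

**Proof of Corollary 1.** (i) The slope $-1/(1-e^{-\nu\tau})$ is strictly increasing. Fix a selection $P(u)\in\Pi(u)$ for $u\ge0$. By (7), the intercept with $x=N$ is

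$$
\frac{1}{1-e^{-\nu\tau}}\int_0^\tau\nu e^{-\nu u}\,
\frac{\mu N-\lambda+(e^{\nu u}-1)\big(\mu N(1-P(u))-\lambda\big)}{\nu}\,du .
$$

This is the average over $[0,\tau]$, with weight $\nu e^{-\nu u}$, of the fraction in the integrand. That fraction is strictly increasing in $u$ by Lemma 1 and Assumption 2, so the average is strictly increasing in $\tau$.

(ii) The optimal cost is $W(\tau)$ by Step 2. For any $s\ge0$, apply (9) with target time $s$ to a $\tau$-policy on a horizon $T\ge\max(s,\tau)$. This gives $W(s)\le W(\tau)$. Each $W(s)$ is affine in $(x^0,y^0)$, so the maximum is convex. ∎
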